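\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\PP}{\mathsf P}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{Universality of AMP Beyond Logarithmic Time via Finite Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that Approximate Message Passing (AMP) follows its state evolution for $N^{c}$ iterations on every $N\times N$ sub-Gaussian Wigner matrix, with or without a rank one spike. The entries may be discrete, the initialization may be deterministic, and no noise is added. The nonlinearities are bounded and smooth, and the only dynamical hypothesis concerns a recursion for three scalars. For a fixed nonlinearity it holds whenever state evolution converges to a linearly stable fixed point, on either side of the de Almeida--Thouless line. The theorem therefore covers the chaotic regime. Earlier universality results for nonlinear AMP stop at $O(\log N)$ iterations. We also show that, on a given matrix, the AMP trajectory is a survey propagation trajectory plus white noise. Both results hold for belief propagation as well. The proof replaces Gaussian conditioning by a decomposition of the matrix along the lines of a finite plane.
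\end{abstract}
\maketitle

\section{Introduction}

Approximate Message Passing (AMP) \cite{DMM} alternates multiplication by a random matrix with a coordinatewise nonlinearity. Its iterates look Gaussian, with mean and variance given by a scalar recursion known as \emph{state evolution} (SE). For Gaussian matrices this was shown by conditioning on the past of the algorithm \cite{Bol,BM}. For a bounded number of iterations the same prediction is universal \cite{BLM,CL,DLS,WZF}.

Much less is known about how long the prediction lasts. For Gaussian matrices, general results reach $o(\log N/\log\log N)$ iterations \cite{RV} and $o(\log N)$ iterations \cite{Ree}, and polynomial horizons are known in particular estimation problems \cite{LW,LFW}. For non-Gaussian matrices, Han \cite{Han} allows a slowly growing number of iterations. Kogan \cite{Kog} uses pairings of trees to reach order $\log N/(D\log D)$ for polynomials of degree $D$. He gives an example in which the moments blow up beyond this order, and he leaves the spiked model open. Jones and Pesenti \cite{JP} reach $N^{c}$ iterations for a \emph{linear} iteration and single out the long-time behavior of nonlinear ones as an open problem. To our knowledge, no universality theorem for nonlinear AMP goes past $O(\log N)$ iterations.

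There is a dynamical reason to expect a barrier at $\log N$. Beyond the de Almeida--Thouless (AT) line, AMP does not converge, and a generic small perturbation grows geometrically \cite{Bol,AKUZ}. After $C\log N$ steps the iterate should therefore depend sensitively on every entry of the matrix. This defeats tree expansions, leave-one-out estimates and entry-by-entry replacement. Conditioning appears to fail too, since a single product of a $\pm1$ matrix with a generic real vector determines the matrix.

\subsection*{Contributions}
We pass this barrier with a conditioning argument that works for any sub-Gaussian entries. We place the indices in a finite affine plane and cut the matrix into its restrictions to the lines. The algorithm becomes a communication protocol among the lines. Given the transcript the lines are exactly independent, and each has revealed only a small part of its randomness. Two lines meet in at most one point, and this lets us compute the conditional law of the next iterate. Its conditional mean approximately follows a smoothed iteration, which can be stable even when AMP is chaotic.

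The product structure of transcripts is the rectangle property of communication complexity \cite{KN}. Reusing a source that has leaked few bits, and using sets with small intersections, are ideas from pseudorandomness \cite{NZ,NW}.

\smallskip
\noindent\textbf{Organization.}
Section~\ref{sec:lines} constructs the protocol. Section~\ref{sec:smooth} derives the smoothed iteration. Section~\ref{sec:se} proves its stability and deduces the main theorems. Section~\ref{sec:fixed} treats a fixed nonlinearity and the Sherrington--Kirkpatrick model.

\smallskip
For $a,b\in\R^N$ put $\av{a,b}=\frac1N\sum_i a_ib_i$, $\av a=\av{a,\mathbf 1}$ and $\|a\|=\av{a,a}^{1/2}$. The unnormalized Euclidean norm is $|a|$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Functions and products of vectors are taken coordinatewise, and $Z\sim\mathcal N(0,1)$. For $M\ge2$, let $\mathcal C_M$ be the set of $C^5$ functions on $\R$ whose derivatives of orders $0,\dots,5$ are bounded by $M$.

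\begin{defn}[AMP Instance]\label{def:inst}
An instance consists of the following data.
\begin{itemize}
\item[(1)] A symmetric matrix $A\in\R^{N\times N}$ with zero diagonal. The variables $\Xi_{ij}=\sqrt N A_{ij}$, $i<j$, are independent with mean $0$ and variance $1$, and $\E e^{z\Xi_{ij}}\le e^{Kz^2}$ for all $z\in\R$.
\item[(2)] Deterministic $v,m^0\in[-M,M]^N$ and $\lambda\in[-M,M]$. We set $Y_{ij}=A_{ij}+\lambda v_iv_j/N$ for $i\ne j$, and $Y_{ii}=0$.
\item[(3)] Nonlinearities $f_t\in\mathcal C_M$, $t\ge1$.
\end{itemize}
The constant $K$ is fixed. Everything else may depend on $N$.
\end{defn}

Let $x^1=Ym^0$ and $m^t=f_t(x^t)$. We consider three iterations:
\begin{align}
x^{t+1}&=Ym^t-\av{f_t'(x^t)}\,m^{t-1},\label{eq:amp}\\
x_i^{t+1}&=(Ym^t)_i-\textstyle\sum_jY_{ij}^2f_t'(x_j^t)\,m_i^{t-1},\label{eq:amp2}\\
x_i^{t+1}&=\textstyle\sum_jY_{ij}m^t_{j\to i},\qquad m^t_{j\to i}=f_t(x_j^t-Y_{ij}m^{t-1}_{i\to j}),\qquad m^0_{j\to i}=m_j^0.\label{eq:bp}
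\end{align}
The first is standard AMP. The second has the Onsager term used in \cite{BLM,Kog}. The third is belief propagation, the non-backtracking iteration behind the tree expansions.

We run SE together with one covariance. Put $\mu_1=\lambda\av{v,m^0}$, $\tau_1^2=\|m^0\|^2$, $\rho_1=0$, and
\begin{equation}\label{eq:SE}
\mu_{t+1}=\lambda\E[Vf_t(X)],\qquad \tau_{t+1}^2=\E[f_t(X)^2],\qquad \rho_{t+1}=\E[f_t(X)f_t(X')].
\end{equation}
Here $V$ is a uniformly chosen coordinate of $v$. Given $V$, the pair $(X,X')$ is Gaussian with means $\mu_tV$, variances $\tau_t^2$ and covariance $\rho_t$. Both $\rho_t$ and $s_t:=\tau_t^2-\rho_t$ are nonnegative. Let $J_t$ be the $3\times3$ Jacobian of \eqref{eq:SE} at $(\mu_t,\tau_t^2,\rho_t)$, extended by continuity to the boundary, and let
\[
\Gamma_T=\max_{1\le r\le t\le T}\|J_{t-1}\cdots J_r\|\ \ge 1 .
\]

\begin{assumption}\label{ass}
The horizon $T$ satisfies $M\,T\,\Gamma_T\le N^{c}$. Here $c>0$ is a small absolute constant, fixed in Section~\ref{sec:se}.
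\end{assumption}

An event has \emph{overwhelming probability} if, for each $p$, it fails with probability at most $N^{-p}$ once $N\ge N_0(K,p)$.

\begin{thm}\label{thm:main}
Suppose Assumption~\ref{ass} holds, and let $h(\cdot,a)\in\mathcal C_M$ for every $a\in\R$. For each of the iterations \eqref{eq:amp}--\eqref{eq:bp}, with overwhelming probability,
\[
\max_{1\le t\le T}\Big|\frac1N\sum_{i=1}^Nh(x_i^t,v_i)-\E h(\mu_tV+\tau_tZ,V)\Big|\le N^{-1/25}.
\]
\end{thm}

The second theorem describes the trajectory on a given matrix. For $y\in\R^N$ and $\theta=(\mu,s)\in\R\times[0,\infty)$ define
\begin{align*}
F_t(y;\theta)_i&=\E f_t(y_i+\mu v_i+\sqrt sZ),\\
H_t(y;\theta)_i&=\big(\lambda v_iF_t(y;\theta)_i,\ \operatorname{Var}f_t(y_i+\mu v_i+\sqrt sZ)\big)\in\R^2 .
\end{align*}
A prime denotes the derivative in $y_i$, and $\partial$ the derivative in $\theta$.

\begin{defn}[Smoothed Iteration]\label{def:orbit}
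A \emph{path} is a sequence $(y^t,\theta_t)_{1\le t\le T}$ with $y^1=0$ and $\theta_1=(\mu_1,\tau_1^2)$. It determines $w^0=0$, $w^t=F_t(y^t;\theta_t)$ and $b_t=\av{F_t'(y^t;\theta_t)}$. A path is an \emph{$\eta$-orbit} of a matrix $B$ if, for $1\le t<T$,
\begin{equation}\label{eq:orbit}
\|y^{t+1}-Bw^t+b_tw^{t-1}\|\le\eta,\qquad |\theta_{t+1}-\av{H_t(y^t;\theta_t)}|\le\eta .
\end{equation}
The \emph{smoothed iteration} is the unique $0$-orbit of $A$.
\end{defn}

\begin{thm}\label{thm:sp}
Suppose Assumption~\ref{ass} holds, and let $w^t$ come from the smoothed iteration. For each of \eqref{eq:amp}--\eqref{eq:bp}, with overwhelming probability,
\[
\max_{1\le r,t<T}\big|\av{m^t-w^t,\,m^r-w^r}-s_{t+1}\mathbf 1_{r=t}\big|\le N^{-1/25}.
\]
In particular, the averages of $m^t$ and of $w^t$ over any $k$ of these times are at squared distance at most $M^2/k+N^{-1/25}$.
\end{thm}

The smoothed iteration has the form of approximate survey propagation \cite{AKUZ} with Parisi parameter zero. A link between that version of survey propagation and time-averaged belief propagation was proposed in the physics literature \cite{HK}. Theorem~\ref{thm:sp} proves it for Wigner matrices.

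For a fixed nonlinearity, no hypothesis on the covariance $\rho_t$ is needed.

\begin{cor}\label{cor}
Let $f_t=f$, $\lambda$ and $M$ be independent of $N$ and $t$. Suppose the empirical law of $(v_i,m_i^0)$ converges, with $\lim\|m^0\|>0$. Suppose the limiting recursion for $(\mu_t,\tau_t^2)$ converges to a fixed point $(\mu,\tau^2)$ at which its Jacobian has spectral radius less than one. Then $\Gamma_T=O(T)$, so Theorems~\ref{thm:main} and~\ref{thm:sp} hold with $T=\lfloor N^{c/3}\rfloor$ for all large $N$.

If moreover $\chi:=\E f'(\mu V+\tau Z)^2>1$, then $s_t$ is bounded away from zero, uniformly in $t$ and large $N$.
\end{cor}

The AT line is $\chi=1$, and the first assertion holds for every value of $\chi$. When $\chi>1$, the white noise in Theorem~\ref{thm:sp} never dies out. Section~\ref{sec:fixed} shows that the theorems apply to the TAP iteration of the Sherrington--Kirkpatrick model at every temperature and field, for instance with $\pm1$ couplings and $m^0=\mathbf 1$.

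\begin{remark}
We have not optimized the exponents. Our nonlinearities and test functions are bounded, so there is no conflict with the moment blow-up in \cite{Kog}. Since $M$ may grow with $N$, the theorems allow polynomials with bounded coefficients and degree up to a small multiple of $\log N/\log\log N$, smoothly cut off outside $[-\log N,\log N]$. For \eqref{eq:amp} and \eqref{eq:amp2} the cutoff has no effect until some coordinate exceeds $\log N$ in absolute value. We do not prove that this never happens.
\end{remark}

\section{Line Decomposition of AMP Iterates}\label{sec:lines}

In this section and the next we assume only $M\le N^{1/10}$ and $T\le N^{1/4}$.

Choose a prime $q\in[\sqrt N,2\sqrt N]$ and identify $[N]$ with a subset of $\mathbb F_q^2$. A \emph{line} $L$ is an affine line of $\mathbb F_q^2$, and we also write $L$ for its intersection with $[N]$. There are at most $6N$ lines, each with at most $q$ points. Every point lies on $q+1$ lines, and two distinct points lie on exactly one. Let $A_L$ agree with $A$ on $L\times L$ and vanish elsewhere. Then $A=\sum_LA_L$, and the $A_L$ are independent. If each $z_L$ is supported on $L$, Cauchy--Schwarz gives
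\begin{equation}\label{eq:CS}
\Big\|\sum_Lz_L\Big\|^2\le\frac{q+1}N\sum_L|z_L|^2 .
\end{equation}

\subsection*{Example: Two Iterations}
This example is only for orientation. Let $N=q^2$, $\lambda=0$, $m^0=\mathbf 1$ and $\Xi_{ij}=\pm1$. Reveal the row sums $u_L=A_L\mathbf 1$ of every line, so that $x^1=\sum_Lu_L$ is known. The lines are still independent, and each has given up $O(q\log q)$ of its $\binom q2$ bits. Thus $(Am^1)_i$ is conditionally a sum of $q+1$ independent terms, and is nearly Gaussian. For $i,j\in L$ the conditional mean of $A_{ij}$ is roughly $(u_{L,i}+u_{L,j})/q$. The second summand contributes
\[
\frac1q\sum_{L\ni i}\sum_{j\in L}u_{L,j}f_1(x_j^1)\approx\frac1q\sum_{L\ni i}\sum_{j\in L}u_{L,j}^2f_1'(x_j^1)\approx\av{f_1'(x^1)}
\]
to $(Am^1)_i$, which is the Onsager term. At later times we have no formula for the conditional law of $A_L$. We will need only a bound on its conditional mean.

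\subsection{Some estimates on lines}
We write $X\prec a$ if there is an absolute constant $C$ such that $\|X\|_{L^p}\le M^CN^\delta a$ for all fixed $p\ge1$ and $\delta>0$, once $N\ge N_0(K,p,\delta)$, uniformly in all indices. This relation respects sums, bounded products, conditional expectations, and maxima over polynomially many indices. It implies $|X|\le M^CN^\delta a$ with overwhelming probability, for each $\delta>0$.

We use the following standard facts about independent variables. Their constants may depend on $K$.
\begin{itemize}
\item[(T1)] A symmetric $n\times n$ matrix with independent centered entries of sub-Gaussian norm at most $\sigma$ has norm at most $C\sigma(\sqrt n+u)$, except with probability $4e^{-u^2}$ \cite{Ver}.
\item[(T2)] A convex $1$-Lipschitz function of independent variables in $[-R,R]$ exceeds its mean by $u$ with probability at most $Ce^{-u^2/CR^2}$ \cite{Tal}.
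\item[(T3)] (Hanson--Wright \cite{Ver}.) The form $\Xi^\top B\,\Xi$ deviates from its mean by $u$ with probability at most $2\exp(-C^{-1}\min\{u^2/\|B\|_F^2,\,u/\|B\|\})$.
\item[(T4)] Let $S$ be a vector-valued function of independent variables, and let $S^{(j)}$ be its value after resampling the $j$th. For $p\ge2$, the $L^p$ norm of $\|S-\E S\|$ is at most $C_p$ times that of $(\sum_j\|S-S^{(j)}\|^2)^{1/2}$. (Bound the mean of $\|S-\E S\|$ by the Efron--Stein inequality, and its fluctuation by \cite[Theorem 2]{BBLM}.)
\item[(T5)] (Lindeberg \cite{Cha}.) If $X$ and $X'$ have independent coordinates with the same means and variances, then $|\E\Psi(X)-\E\Psi(X')|\le\sum_j\sup|\partial_j^3\Psi|\,\E(|X_j|^3+|X_j'|^3)$.
\end{itemize}

Let $Q_L$ have entries $A_{ij}^2-1/N$ for distinct $i,j\in L$, and zeros elsewhere. Let $\mathcal G_L$ be the event
\[
\max_{i,j\in L}|\Xi_{ij}|\le\log N,\qquad\|A_L\|\le q^{-1/2}\log N,\qquad\|Q_L\|\le q^{-3/2}\log^4N .
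\]
By (T1), applied to $Q_L$ after truncating the entries, $\bigcap_L\mathcal G_L$ has overwhelming probability. Also $\|A\|\prec1$. The next two bounds hold for all vectors at once, so they apply to vectors that depend on $A$.

\begin{lem}\label{lem:unif}
With suprema over $d,w\in[-1,1]^N$,
\begin{align}
\sup_w\ \frac1N\sum_{L,i}|(A_Lw)_i|^3&\prec q^{-1/2},\label{eq:U1}\\
\sup_{d,w}\ \Big\|\sum_LA_L\operatorname{diag}(d)A_Lw-\av d\,w\Big\|&\prec q^{-1/2}.\label{eq:U2}
\end{align}
\end{lem}

\begin{proof}
Both quantities have polynomially bounded moments, and the parameters can be restricted to nets of size $e^{CN\log N}$. So it suffices to prove each bound for fixed parameters, up to logarithms, with failure probability $e^{-N\log^2N/C}$.

For \eqref{eq:U1}, first condition on $\max|\Xi_{ij}|\le\log N$. The function $\Xi\mapsto(\sum_{L,i}|(A_Lw)_i|^3)^{1/3}$ is a seminorm. It is $\sqrt{2q/N}$-Lipschitz, since $\sum_L|A_Lw|^2\le q\|A\|_F^2$. The sum has $N(q+1)$ terms, each of mean $O(q^{-3/2})$, so the seminorm has mean $O(q^{1/2})$. Apply (T2) with deviation $q^{1/2}\log^2N$, and use $q^{3/2}/N\le4q^{-1/2}$.

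For \eqref{eq:U2}, fix also $z$ with $\|z\|\le1$, and write $\sum_L(A_Lz)^\top\operatorname{diag}(d)A_Lw=\Xi^\top B\,\Xi$. The mean of this form is $N\av d\av{z,w}+O(1)$. The matrix $B$ is block diagonal. The block of $L$ has rank at most $q$ and norm at most $2\sqrt q\,|z\mathbf 1_L|/N$. Since $\sum_L|z\mathbf 1_L|^2\le(q+1)N$, we get $\|B\|\le Cq^{-1/2}$ and $\|B\|_F^2\le Cq$. Apply (T3) with $u=Nq^{-1/2}\log^2N$.
\end{proof}

Until the end of Section~\ref{sec:smooth} we condition on $\bigcap_L\mathcal G_L$. The $A_L$ stay independent, and the bounds $\prec$ above remain true.

\subsection{The protocol}
Set $m^{-1}=0$, so that the terms involving $f_t'$ below are absent when $t=0$.

\begin{lem}\label{lem:local}
Each of \eqref{eq:amp}--\eqref{eq:bp} can be written as
\begin{equation}\label{eq:prot}
x^{t+1}=\pi^t+\sum_Lu_L^{t+1},\qquad t\ge0 .
\end{equation}
Here $\pi^t$ is a function of $x^1,\dots,x^t$, and $u_L^{t+1}$ is a function of these and $A_L$, supported on $L$. Both are $N^C$-Lipschitz in $(x^1,\dots,x^t)$ for the supremum norm. For arbitrary values of $x^1,\dots,x^t$,
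\begin{equation}\label{eq:local}
\begin{gathered}
|u_L^{t+1}-A_Lm^t|\le M^Cq^{-1}\log^4N,\\
\big\|\pi^t-\lambda\av{v,m^t}v+\av{f_t'(x^t)}m^{t-1}\big\|\le M^C/N .
\end{gathered}
\end{equation}
\end{lem}

\begin{proof}
For \eqref{eq:amp}, take $u_L^{t+1}=A_Lm^t$. For the other two iterations take
\[
\pi_i^t=\sum_{j\ne i}\Big[(Y-A)_{ij}m_j^t-\tfrac1Nf_t'(x_j^t)m_i^{t-1}\Big].
\]
Then $x_i^{t+1}-\pi_i^t$ is a sum over $j\ne i$ of terms that depend only on $A_{ij}$ and the histories of $x_i$ and $x_j$. Assign the $j$th term to the line through $i$ and $j$. In \eqref{eq:bp}, Taylor's formula gives $m^t_{j\to i}=m_j^t-Y_{ij}f_t'(x_j^t)m_i^{t-1}+O(M^CY_{ij}^2)$. So in both cases
\[
u_{L,i}^{t+1}=(A_Lm^t)_i-m_i^{t-1}\big(Q_Lf_t'(x^t)\big)_i+O(M^CqN^{-3/2}\log^3N),\qquad i\in L,
\]
and \eqref{eq:local} follows from $\mathcal G_L$. The Lipschitz bound is immediate. For \eqref{eq:bp} it uses $M|Y_{ij}|\le1/2$.
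\end{proof}

Now run \eqref{eq:prot} with every coordinate of every $u_L^{t+1}$ rounded to $N^{-C_0T}\mathbb Z$. For a large absolute constant $C_0$, the Lipschitz bound shows that the rounded and exact iterates differ by at most $1/N$ in each coordinate up to time $T$. It therefore suffices to prove the theorems for the rounded iterates, with a little room in the error. From now on $x^t,m^t,u_L^t$ denote the rounded quantities. They still satisfy \eqref{eq:local}.

\begin{defn}
Let $\cF_0$ be trivial, and write $\E_t=\E[\,\cdot\,|\cF_t]$. Put $\bar m^0=0$ and $\bar m^t=\E_{t-1}m^t$ for $t\ge1$. In round $t\ge1$, each line $L$ \emph{announces} $u_L^t$ and the rounding of $A_L\bar m^t$ to the same grid. The announcements of rounds $1,\dots,t$ generate $\cF_t$. Finally, put
\[
\zeta^t=m^t-\bar m^t,\qquad\bar A_L^t=\E_tA_L,\qquad\bar A^t=\E_tA,\qquad\tilde u_L^t=u_L^t-\E_{t-1}u_L^t,\qquad\eps=T^2/q .
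\]
\end{defn}

The second announcement does not affect the iterates. Note that $x^t$ is $\cF_t$-measurable and that $1/q\le\eps\le1$. By $\mathcal G_L$, \eqref{eq:local} and \eqref{eq:U1},
\begin{equation}\label{eq:u}
|u_L^t|\prec1,\qquad\frac1N\sum_{L,i}\big(|u_{L,i}^t|^3+|u_{L,i}^t|^4\big)\prec q^{-1/2}.
\end{equation}
The same holds for $\tilde u_L^t$, by Jensen's inequality.

\begin{lem}\label{lem:rect}
Given $\cF_t$, the matrices $A_L$ are independent. The matrix $\bar A_L^t$ is a function of $A_L$ and the announcements before round $t$. Moreover $\|\bar A_L^t\|_F^2\prec\eps$, and $\|\bar A_L^0\|_F\le1/N$.
\end{lem}

\begin{proof}
Each announcement of $L$ is a function of $A_L$ and the earlier rounds. So a given transcript of rounds $1,\dots,t$ occurs exactly when $A_L\in S_L$ for all $L$. Here $S_L$ is the set of values of $A_L$ that produce the recorded announcements of $L$ in response to the recorded earlier rounds. This product structure proves the first two claims.

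Fix all lines other than $L$. The transcript is then determined by the announcements of $L$. These consist of at most $2qT$ numbers, each with at most $N^{CT}$ possible values. Hence the possible sets $S_L$ partition the range of $A_L$ into at most $e^{\Lambda}$ cells, where $\Lambda=CqT^2\log N$. The cells of measure below $e^{-\Lambda-u}$ have total measure at most $e^{-u}$. So the realized cell satisfies $\log(2/\Prob(S_L))\prec qT^2$.

Let $\Xi_L$ be the vector of the $\Xi_{ij}$ with $i<j$ in $L$. For any set $S$ and vector $z$, Jensen's inequality gives
\[
z\cdot\E[\Xi_L|S]\le\log\E[e^{z\cdot\Xi_L}|S]\le K|z|^2+\log(2/\Prob(S)).
\]
The factor $2$ accounts for conditioning on $\mathcal G_L$. Optimizing in $z$ yields $|\E[\Xi_L|S]|^2\le4K\log(2/\Prob(S))$. Thus $\|\bar A_L^t\|_F^2\prec qT^2/N\le4\eps$. The last claim holds because $\mathcal G_L$ has overwhelming probability under the original law.
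\end{proof}

The next lemma uses the geometry of the plane. It says that the new input $\zeta^t$ does not align with what a line has already revealed.

\begin{lem}\label{lem:key}
For $0\le t<T$,
\begin{equation}\label{eq:key}
|\bar A_L^t\zeta^t|\prec\sqrt\eps,\qquad|\tilde u_L^{t+1}-A_L\zeta^t|\prec\sqrt\eps .
\end{equation}
For $t\ge1$, the first bound also holds if $\bar A_L^t$ is computed from a copy of $A_L$ resampled conditionally on $\cF_{t-1}$.
\end{lem}

\begin{proof}
For $t=0$ the first bound follows from Lemma~\ref{lem:rect}. Let $t\ge1$ and condition on $\cF_{t-1}$. For $j\in L$ put
\begin{equation}\label{eq:cav}
x_j^L=x_j^t-\tilde u_{L,j}^t .
\end{equation}
This variable depends only on the lines through $j$ other than $L$. These families of lines are disjoint for different $j\in L$. Hence the variables $\zeta_j^L=f_t(x_j^L)-\E_{t-1}f_t(x_j^L)$, $j\in L$, are independent, centered, bounded by $2M$, and independent of $A_L$. Hoeffding's inequality, applied to each row of $\bar A_L^t$, gives $|\bar A_L^t\zeta^L|\prec\sqrt\eps$.

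Next, $|\zeta_j^t-\zeta_j^L|\le M(|\tilde u_{L,j}^t|+\E_{t-1}|\tilde u_{L,j}^t|)$. By \eqref{eq:u}, this difference has Euclidean norm $\prec1$ on $L$. Since $\|\bar A_L^t\|\prec q^{-1/2}\le\sqrt\eps$, the first bound follows. The argument is the same for a resampled copy.

By \eqref{eq:local}, $|\tilde u_L^{t+1}-(A_L-\bar A_L^t)m^t|\prec1/q$. The vector $A_L\bar m^t$ is $\cF_t$-measurable up to rounding, so $(A_L-\bar A_L^t)\bar m^t$ is negligible. What remains is $A_L\zeta^t-\bar A_L^t\zeta^t$, and the second bound follows from the first.
\end{proof}

\section{The Smoothed Iteration}\label{sec:smooth}

We now compute the law of $x^t$ given $\cF_{t-1}$. Put
\[
\bar x^t=\E_{t-1}x^t,\qquad\hat\mu_t=\lambda\av{v,m^{t-1}},\qquad\hat s_t=\|\zeta^{t-1}\|^2 .
\]
To apply (T4), let $(A_L')_L$ be a copy of $(A_L)_L$ that is conditionally independent given $\cF_{t-1}$. Its round-$t$ announcements $u_L'$ also satisfy \eqref{eq:u}. Replacing a single $A_L$ by $A_L'$ changes $x^t$ by $u_L'-u_L^t$, which is supported on $L$.

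\begin{lem}\label{lem:conc}
If $g_1,\dots,g_N$ are $\cF_{t-1}$-measurable $M^C$-Lipschitz functions, then
\[
|\av{g(x^t)}-\E_{t-1}\av{g(x^t)}|\prec q^{-1/2}.
\]
\end{lem}

\begin{proof}
Resampling $A_L$ changes the average by at most $M^C\sqrt q\,|u_L'-u_L^t|/N$. The squares of these changes sum to $\prec q/N$. Apply (T4).
\end{proof}

\begin{lem}\label{lem:clt}
If $g_1,\dots,g_N$ are deterministic, with derivatives of orders $0,\dots,3$ bounded by $M^C$, then
\[
\big\|\E_{t-1}g(x^t)-\E_Z\,g(\bar x^t+\sqrt{\hat s_t}\,Z)\big\|\prec\eps^{1/4}.
\]
\end{lem}

\begin{proof}
Given $\cF_{t-1}$, the variable $x_i^t-\bar x_i^t=\sum_L\tilde u_{L,i}^t$ is a sum of independent centered terms. Call its variance $\sigma_i^2$. By \eqref{eq:key}, \eqref{eq:u} and Cauchy--Schwarz on each line,
\[
\frac1N\sum_{L,i}\big|(\tilde u_{L,i}^t)^2-(A_L\zeta^{t-1})_i^2\big|\prec\sqrt\eps .
\]
Take the inner product of the vector in \eqref{eq:U2} with $w$, and maximize over sign vectors $d$. With $w=\zeta^{t-1}/2M$ this gives
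\[
\frac1N\sum_i\Big|\sum_L(A_L\zeta^{t-1})_i^2-\hat s_t\Big|\prec q^{-1/2}.
\]
Applying $\E_{t-1}$ to both displays yields $\av{|\sigma^2-\hat s_t|}\prec\sqrt\eps$. By (T5), the $i$th coordinate of the vector in the statement is at most
\[
M^C\min\Big\{1,\ \sum_L\E_{t-1}|\tilde u_{L,i}^t|^3+|\sigma_i^2-\hat s_t|\Big\}
\]
in absolute value. Square, average over $i$, and use \eqref{eq:u}.
\end{proof}

The next lemma produces the Onsager term.

\begin{lem}\label{lem:ons}
For $1\le t<T$ we have $\big\|\bar A^t\zeta^t-\av{f_t'(x^t)}\,\zeta^{t-1}\big\|\prec\eps^{1/6}$.
\end{lem}

\begin{proof}
Write $S=\bar A^t\zeta^t$ and $\tilde u_L=\tilde u_L^t$.

\smallskip
\emph{Step 1: The conditional mean.}
Let $d=\E_{t-1}f_t'(x^t)$ and $\tilde A_L=A_L-\bar A_L^{t-1}$. Since $\zeta^t$ is $\cF_t$-measurable,
\[
\E_{t-1}S=\E_{t-1}[A\zeta^t]=\sum_L\E_{t-1}[\tilde A_Lm^t].
\]
For $j\in L$, expand $f_t$ around the variable $x_j^L$ of \eqref{eq:cav}, which is conditionally independent of $A_L$. This gives
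\begin{gather*}
\E[m_j^t\mid\cF_{t-1},A_L]=\E_{t-1}f_t(x_j^L)+d_j\tilde u_{L,j}+z_{L,j},\\
|z_{L,j}|\le M(\tilde u_{L,j}^2+\E_{t-1}\tilde u_{L,j}^2).
\end{gather*}
The first term contributes nothing, because $\tilde A_L$ is conditionally centered. For the third term, \eqref{eq:CS}, the bound $\|\tilde A_L\|\prec q^{-1/2}$ and \eqref{eq:u} give $\|\sum_L\tilde A_Lz_L\|^2\prec q^{-1/2}$. Since $\tilde u_L$ is conditionally centered, the second term contributes $\E_{t-1}\sum_LA_L\operatorname{diag}(d)\tilde u_L$. By \eqref{eq:key} and \eqref{eq:CS}, replacing $\tilde u_L$ by $A_L\zeta^{t-1}$ changes this by $\prec\sqrt\eps$. Now \eqref{eq:U2} gives
\[
\|\E_{t-1}S-\av d\,\zeta^{t-1}\|\prec\eps^{1/4}.
\]
By Lemma~\ref{lem:conc} we may replace $\av d$ by $\av{f_t'(x^t)}$.

\smallskip
\emph{Step 2: The fluctuation.}
Resample $A_L$, and let $S^{(L)}$, $\zeta^{(L)}$, $\bar A_L'$ be the new values of $S$, $\zeta^t$, $\bar A_L^t$. By Lemma~\ref{lem:rect}, the other blocks of $\bar A^t$ do not change. With $\delta_L=\zeta^t-\zeta^{(L)}$,
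\[
S-S^{(L)}=(\bar A_L^t-\bar A_L')\zeta^{(L)}+\bar A^t\delta_L .
\]
The first term has Euclidean norm $\prec\sqrt\eps$, by Lemma~\ref{lem:key}. The vector $\delta_L$ is supported on $L$ and $|\delta_{L,i}|\le M|u_{L,i}^t-u_{L,i}'|$, so the $\delta_L$ satisfy the bounds \eqref{eq:u}.

Put $\Sigma=(\bar A^t)^2$. We have $\|\bar A^t\|\prec1$ and $\|\bar A^t\|_F^2\prec N\eps$. Hence $\|\Sigma\|_F^2\prec N\eps$ and $\sum_i\Sigma_{ii}^3\prec N\eps$. Let $L(i,j)$ be the unique line through $i\ne j$. Then
\[
\sum_L|\bar A^t\delta_L|^2=\sum_{i\ne j}\Sigma_{ij}\,\delta_{L(i,j),i}\,\delta_{L(i,j),j}+\sum_i\Sigma_{ii}\sum_{L\ni i}\delta_{L,i}^2 .
\]
The first sum is at most $\|\Sigma\|_F(\sum_L|\delta_L|^4)^{1/2}\prec N\sqrt\eps$. By H\"older's inequality, the second is at most
\[
\Big(\sum_i\Sigma_{ii}^3\Big)^{1/3}\Big(\sqrt{q+1}\,\sum_{L,i}|\delta_{L,i}|^3\Big)^{2/3}\prec N\eps^{1/3}.
\]
Therefore $\sum_L\|S-S^{(L)}\|^2\prec\eps^{1/3}$, and (T4) gives $\|S-\E_{t-1}S\|\prec\eps^{1/6}$.
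\end{proof}

For the test function $h$ of Theorem~\ref{thm:main}, write $\bar h(y;\theta)_i=\E h(y_i+\mu v_i+\sqrt sZ,v_i)$.

\begin{prop}\label{prop:orbit}
Let $\hat\theta_t=(\hat\mu_t,\hat s_t)$, $\hat y^1=0$, and $\hat y^t=\bar x^t-\hat\mu_tv$ for $t\ge2$. Then $(\hat y^t,\hat\theta_t)_{t\le T}$ is an $\eta$-orbit of $A$ with
\[
\eta\prec\eps^{1/6}\le T^{1/3}N^{-1/12}.
\]
Moreover $\|\bar m^t-F_t(\hat y^t;\hat\theta_t)\|\prec\eps^{1/4}$ and $|\av{h(x^t,v)}-\av{\bar h(\hat y^t;\hat\theta_t)}|\prec\eps^{1/4}$.
\end{prop}

\begin{proof}
Apply $\E_t$ to \eqref{eq:prot}. By \eqref{eq:local} and \eqref{eq:CS},
\begin{equation}\label{eq:mean}
\big\|\bar x^{t+1}-\hat\mu_{t+1}v-\bar A^tm^t+\av{f_t'(x^t)}m^{t-1}\big\|\prec q^{-1/2}.
\end{equation}
For $t=0$ this gives $\|\bar x^1-\hat\mu_1v\|\prec q^{-1/2}$. So Lemma~\ref{lem:clt} holds with $\hat y^t+\hat\mu_tv$ in place of $\bar x^t$ for all $t\ge1$. With Lemma~\ref{lem:conc}, this proves the last two claims.

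Apply Lemma~\ref{lem:conc} to $f_t'$, $\lambda v_if_t$ and $(f_t-\bar m_i^t)^2$, and Lemma~\ref{lem:clt} to $f_t'$, $f_t$ and $f_t^2$. We obtain
\[
|\av{f_t'(x^t)}-\av{F_t'(\hat y^t;\hat\theta_t)}|+|\hat\theta_{t+1}-\av{H_t(\hat y^t;\hat\theta_t)}|\prec\eps^{1/4}.
\]
Finally let $t\ge1$. The vector $A\bar m^t$ is announced in round $t$, so $\bar A^t\bar m^t=A\bar m^t$ up to rounding. Inserting this and Lemma~\ref{lem:ons} into \eqref{eq:mean} gives
\[
\big\|\hat y^{t+1}-A\bar m^t+\av{f_t'(x^t)}\,\bar m^{t-1}\big\|\prec\eps^{1/6}.
\]
Together these estimates give \eqref{eq:orbit}.
\end{proof}

Proposition~\ref{prop:orbit} has no dynamical hypothesis. For bounded $M$ it is informative up to $T=N^{1/4-\delta}$, for any $\delta>0$.

\section{State Evolution for Wigner Matrices}\label{sec:se}

The errors in Proposition~\ref{prop:orbit} depend on $A$ in an unknown way. We therefore prove that \emph{every} approximate orbit follows SE. We do this first for Gaussian matrices. A statement about all approximate orbits is a statement about the value of a minimization problem, and so it can be transferred by Lindeberg's method.

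Assumption~\ref{ass} is now in force. Let $\Theta=MT\Gamma_T\log N$. The symbol $\PP$ denotes $\Theta^C$ for an absolute constant $C$ that may change from line to line. We choose $c$ so small that each of the finitely many such powers below is at most $N^{1/1000}$.

Put $\theta_t^*=(\mu_t,s_t)$. For a coordinatewise function $g$ at time $t$, such as $F_t(\cdot\,;\theta_t^*)$, write $[g]=\frac1N\sum_i\E g_i(\sqrt{\rho_t}Z)$. In these terms \eqref{eq:SE} reads
\begin{equation}\label{eq:SE2}
\theta_{t+1}^*=[H_t],\qquad\rho_{t+1}=[F_t^2].
\end{equation}
The matrix $J_t$ is block triangular, since $(\mu_{t+1},\tau_{t+1}^2)$ does not depend on $\rho_t$. By Gaussian integration by parts, its last diagonal entry is $\kappa_t:=\E f_t'(X)f_t'(X')=[F_t'^2]$. Hence
\begin{equation}\label{eq:kappa}
\kappa_r\kappa_{r+1}\cdots\kappa_{t-1}\le\Gamma_T,\qquad 1\le r\le t\le T.
\end{equation}

The \emph{defect} of a pair of paths $(y,\theta)$, $(\tilde y,\tilde\theta)$ is
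\[
\max_{t\le T}\Big\{|\theta_t-\theta_t^*|+\big|\av{\bar h(y^t;\theta_t)}-\E h(\mu_tV+\tau_tZ,V)\big|+\|w^t-\tilde w^t\|\Big\}.
\]

\subsection{Stability for Gaussian matrices}
Let $G$ be a GOE matrix, with variances $1/N$ off the diagonal and $2/N$ on it.

\begin{prop}\label{prop:goe}
With overwhelming probability, every pair of $N^{-1/14}$-orbits of $G$ has defect at most $N^{-1/22}$.
\end{prop}

We use Gaussian conditioning in a form close to \cite{LW,Ree}. Let $\gamma_1,\gamma_2,\dots$ be auxiliary independent $\mathcal N(0,I_N)$ vectors. A \emph{query procedure} chooses vectors $n_1,\dots,n_k$, orthonormal for $\av{\cdot,\cdot}$, where $n_j$ is a function of $(Gn_l,\gamma_l)_{l<j}$ and of independent randomness. To \emph{query} a vector means to append one $n_j$ so that the span contains that vector. Let $\Pi_j$ be the projection onto the span of $n_1,\dots,n_j$, and let $W$ be the final span. Put
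\[
g_j=(I-\Pi_j)Gn_j+\Pi_j\gamma_j .
\]
Define $\ell:W\to\R^N$ by $\ell n_j=g_j$, and let $\ell^*:\R^N\to W$ be its adjoint.

\begin{lem}\label{lem:cond}
Let $k\le\PP$ and $N^{-1/4}\le\delta\le1$. Let $\phi_1,\dots,\phi_N:\R^2\to\R$ be deterministic, bounded by $\PP$ and $\PP$-Lipschitz. Except with probability $\exp(-N\delta^2/\PP)$, the following hold.
\begin{itemize}
\item[(a)] $\|(G-\ell-\ell^*)u\|\le\delta\|u\|$ for all $u\in W$.
\item[(b)] For all $a,a',u,u'\in W$ of norm at most $M$, each of
\[
\av{\phi(\ell a,\ell a')},\qquad\av{\phi(\ell a,\ell a')\,\ell u},\qquad\av{\phi(\ell a,\ell a')\,\ell u\,\ell u'}
\]
is within $\delta$ of its Gaussian value. This value is the expectation obtained by replacing each $(\ell a,\ell a',\ell u,\ell u')_i$ by a centered Gaussian vector whose covariance is the Gram matrix of $a,a',u,u'$.
\end{itemize}
\end{lem}

\begin{proof}
Given the first $j-1$ steps, the compression of $G$ to the orthogonal complement of $n_1,\dots,n_{j-1}$ still has its unconditional law. So the $g_j$ are independent $\mathcal N(0,I_N)$ vectors. For $l<j$ we have $\av{n_l,Gn_j}=\av{g_l,n_j}$, and therefore
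\[
(G-\ell-\ell^*)n_j=\av{n_j,Gn_j}n_j-\sum_{l\le j}\av{\gamma_j,n_l}n_l-\sum_{l\ge j}\av{\gamma_l,n_j}n_l .
\]
Each coefficient is a centered Gaussian variable of variance at most $2/N$. This proves (a).

For (b), fix the coordinates of $a,a',u,u'$ in the basis $(n_j)$. Each quantity is then an average of $N$ independent variables of sub-exponential norm at most $\PP$, and its mean is the Gaussian value. Apply Bernstein's inequality \cite{Ver} and a net of size $e^{Ck\log N}$ for the coordinates.
\end{proof}

\noindent\textbf{A reference orbit.}
All our query procedures begin as follows. Put $a^0=w_*^0=0$. For $t=1,\dots,T$, set
\[
y_*^t=\ell a^{t-1},\qquad w_*^t=F_t(y_*^t;\theta_t^*),
\]
and query $w_*^t$. Then let $a^t$ be a point nearest to $w_*^t$ on the sphere of radius $\sqrt{\rho_{t+1}}$ in the current span.

From now on $F_t$, $H_t$, $\bar h$ and their derivatives are evaluated at $(y_*^t;\theta_t^*)$ unless an argument is shown. We apply Lemma~\ref{lem:cond}(b) to each of the at most $\PP$ functions that appear below. For such a function $g$ at time $t$, and $u\in W$, Gaussian integration by parts gives
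\begin{equation}\label{eq:id}
\begin{gathered}
\av g=[g]+O(\delta),\qquad\ell^*g=[g']\,a^{t-1}+O(\delta),\\
\ell^*(g\,\ell u)=[g]\,u+[g'']\av{a^{t-1},u}\,a^{t-1}+O(\delta\|u\|).
\end{gathered}
\end{equation}
In the same way, for $1\le r<t$,
\begin{equation}\label{eq:id2}
\ell^*(F_t'\,w_*^r)=\av{F_t'',w_*^r}\,a^{t-1}+\kappa_{t,r}\,a^{r-1}+O(\PP\delta),\qquad|\kappa_{t,r}|\le\sqrt{\kappa_t\kappa_r},
\end{equation}
where $\kappa_{t,r}$ is the Gaussian value of $\av{F_t'F_r'}$.

Taking $g=1$ gives $\|\ell\|\le2$. Taking $g=F_t^2$ gives $\|a^t-w_*^t\|\le\sqrt\delta$, by \eqref{eq:SE2}. Hence
\[
Gw_*^t=\ell a^t+\ell^*F_t+O(\PP\sqrt\delta)=y_*^{t+1}+\av{F_t'}\,w_*^{t-1}+O(\PP\sqrt\delta).
\]
Choosing $\delta=N^{-1/4}$, we find that with overwhelming probability
\begin{equation}\label{eq:ref}
\begin{gathered}
(y_*,\theta^*)\text{ is a }\PP N^{-1/8}\text{-orbit of }G,\\
\max_{t\le T}|\av{\bar h(y_*^t;\theta_t^*)}-\E h(\mu_tV+\tau_tZ,V)|\le N^{-1/4}.
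\end{gathered}
\end{equation}

\noindent\textbf{The linearized system.}
Given vectors $D_t\in[-2M,2M]^N$ and a forcing $\varphi=(\varphi_1^t,\varphi_2^t,\varphi_3^t)_{1\le t<T}$, consider
\begin{equation}\label{eq:lin}
\begin{aligned}
\dot w^t&=(F_t'+D_t)\,\dot y^t+\partial F_t\,\dot\theta_t+\varphi_1^t,\\
\dot y^{t+1}&=G\dot w^t-\av{F_t'}\dot w^{t-1}-\big(\av{F_t'',\dot y^t}+\av{\partial F_t'}\dot\theta_t\big)w_*^{t-1}+\varphi_2^t,\\
\dot\theta_{t+1}&=\av{H_t',\dot y^t}+\av{\partial H_t}\dot\theta_t+\varphi_3^t,
\end{aligned}
\end{equation}
with $\dot w^0=\dot y^1=0$ and $\dot\theta_1=0$. Let $\mathcal J_D$ be the linear map from $\varphi$ to the solution. On both sides the squared norm is the sum of the squared norms of the components. The vectors $D_t$ will absorb the nonlinear effect of errors that are concentrated on few coordinates.

\begin{lem}\label{lem:lin}
There is an absolute power $\PP_0$ of $\Theta$ with the following property. If the $D_t$ are deterministic and each has at most $N/\PP_0$ nonzero entries, then $\Prob(\|\mathcal J_D\|>\PP_0)\le\exp(-N/\PP_0)$.
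\end{lem}

\begin{proof}
\emph{Step 1: Finding a nearly worst forcing.}
Applying $\mathcal J_D$ or its adjoint takes at most $T$ multiplications by $G$. After constructing the reference orbit, apply $\mathcal J_D^*\mathcal J_D$ to an independent uniformly random unit vector $\lceil C\log N\rceil$ times, and call the result $\varphi$. Then compute $\mathcal J_D\varphi$. This is a query procedure of length at most $\PP$, and all the vectors $\dot w^t$ of the final solution lie in $W$.

Given $G$ and the reference orbit, the random start has overlap at least $1/N$ with a top singular vector with probability at least $1/2$. In that case $X:=\|\mathcal J_D\varphi\|\ge\frac12\|\mathcal J_D\|\|\varphi\|$. It therefore suffices to prove $X\le\PP\|\varphi\|$ on the event of Lemma~\ref{lem:cond}, when $\delta$ is a large negative power of $\Theta$ and each $D_t$ has at most $\delta N$ nonzero entries.

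Write $\alpha\simeq\beta$ if $\alpha-\beta$ has norm at most $\PP(\|\varphi\|+\sqrt\delta X)$. In the rest of the proof, the powers $\PP$ do not depend on $\delta$ or on $t$.

\smallskip
\emph{Step 2: The non-Gaussian part.}
Let $\xi^t=\dot y^t-\ell\dot w^{t-1}$, so that $\xi^1=0$. By \eqref{eq:id} with $g=D_t^2$, we have $\|\ell^*D_t\|=\|D_t\ell\|\le\PP\sqrt\delta$. Substituting $\dot y^t=\ell\dot w^{t-1}+\xi^t$ and using \eqref{eq:id}, we get
\begin{align*}
\ell^*\dot w^t&\simeq[F_t']\,\dot w^{t-1}+\big([F_t''']\av{a^{t-1},\dot w^{t-1}}+[\partial F_t']\dot\theta_t\big)a^{t-1}+\ell^*(F_t'\xi^t),\\
\av{F_t'',\dot y^t}&\simeq[F_t''']\av{a^{t-1},\dot w^{t-1}}+\av{F_t'',\xi^t}.
\end{align*}
Also $G\dot w^t\simeq\ell\dot w^t+\ell^*\dot w^t$. So the second line of \eqref{eq:lin} reduces to
\begin{equation}\label{eq:xi}
\xi^{t+1}\simeq R_t\xi^t,\qquad R_t\xi:=\ell^*(F_t'\xi)-\av{F_t'',\xi}\,a^{t-1}.
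\end{equation}

\smallskip
\emph{Step 3: Products of the $R_t$.}
By \eqref{eq:id} with $g=F_t'^2$,
\begin{equation}\label{eq:gain}
\|F_t'\,\ell u\|\le\sqrt{\kappa_t}\,\|u\|+\PP\,|\av{a^{t-1},u}|+\sqrt\delta\,\|u\|,\qquad u\in W.
\end{equation}
A linear functional dominated by a sum of seminorms is a sum of functionals dominated by the individual seminorms. Applying this to $u\mapsto\av{\xi,F_t'\ell u}$ gives, for every $\xi\in\R^N$,
\begin{equation}\label{eq:rule1}
R_t\xi=\xi'+\beta a^{t-1}+O(\sqrt\delta\|\xi\|),\qquad\|\xi'\|\le\sqrt{\kappa_t}\,\|\xi\|,\quad|\beta|\le\PP\|\xi\|.
\end{equation}
By \eqref{eq:id2} and $\|a^r-w_*^r\|\le\sqrt\delta$,
\begin{equation}\label{eq:rule2}
R_ta^r=\kappa_{t,r}\,a^{r-1}+O(\PP\sqrt\delta),\qquad1\le r<t.
\end{equation}

Let $\Omega=\max_{r\le t\le T}\|R_{t-1}\cdots R_r\|$. Start a unit vector at time $r$ and evolve it with the error terms discarded, using \eqref{eq:rule1} on the part $\xi'$ and \eqref{eq:rule2} on the multiples of the $a^j$. By \eqref{eq:kappa}, the part $\xi'$ always has norm at most $\sqrt{\Gamma_T}$. Step $j$ creates a multiple $\beta_ja^{j-1}$ with $|\beta_j|\le\PP$. After $n\le j-1$ more steps it has become
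\[
\beta_j\,\kappa_{j+1,j-1}\kappa_{j+2,j-2}\cdots\kappa_{j+n,j-n}\;a^{j-1-n},
\]
and it disappears on reaching $a^0=0$. The first indices in this product are consecutive, and so are the second indices. By \eqref{eq:id2} and \eqref{eq:kappa}, the product of the $\kappa$'s is at most $\Gamma_T$ in absolute value.

So the evolved vector and all its coefficients are bounded by $\PP$. The error discarded at each step is at most $\PP\sqrt\delta$, and the true evolution amplifies it by at most $\Omega$. Thus $\Omega\le\PP+\PP\sqrt\delta\,\Omega$, which gives $\Omega\le\PP$ for small $\delta$. By \eqref{eq:xi}, $\xi^t\simeq0$ for all $t$.

\smallskip
\emph{Step 4: The Gaussian part.}
We now have $\dot y^t\simeq\ell\dot w^{t-1}$, and hence $\dot w^t\simeq F_t'\,\ell\dot w^{t-1}+\partial F_t\,\dot\theta_t$. Put $\dot\rho_t=2\av{a^{t-1},\dot w^{t-1}}$. By \eqref{eq:id},
\[
\dot\theta_{t+1}\simeq[\partial H_t]\dot\theta_t+\tfrac12[H_t'']\dot\rho_t,\qquad
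\dot\rho_{t+1}\simeq[\partial(F_t^2)]\dot\theta_t+\tfrac12[(F_t^2)'']\dot\rho_t .
\]
This is the linearization of \eqref{eq:SE2}. It is conjugate to $J_t$ by the fixed substitution $\tau^2=s+\rho$. By the definition of $\Gamma_T$, we get $\dot\theta_t\simeq0$ and $\dot\rho_t\simeq0$. Then \eqref{eq:gain} gives
\[
\|\dot w^t\|\le\sqrt{\kappa_t}\,\|\dot w^{t-1}\|+\PP(\|\varphi\|+\sqrt\delta X).
\]
By \eqref{eq:kappa}, $\dot w^t\simeq0$, and so $\dot y^t\simeq0$. We have shown that $X\le\PP(\|\varphi\|+\sqrt\delta X)$. For small $\delta$ this gives $X\le\PP\|\varphi\|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:goe}]
Let $\alpha=N^{-1/21}$. Consider all sequences $(D_t)$ with entries in $\sqrt\alpha\,\mathbb Z\cap[-2M,2M]$ such that each $D_t$ has at most $M^2\alpha N$ nonzero entries. There are at most $\exp(\PP\alpha N)$ of them. By Lemma~\ref{lem:lin}, with overwhelming probability $\|\mathcal J_D\|\le\PP_0$ for all of them, and \eqref{eq:ref} holds.

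Let $(y,\theta)$ be any $N^{-1/14}$-orbit, and let $\dot y^t,\dot w^t,\dot\theta_t$ be its differences from the reference orbit. We show by induction that $\|\dot y^t\|+|\dot\theta_t|\le\alpha$. This is clear for $t=1$. Suppose it holds for $t\le t_0<T$. For such $t$, the mean value theorem gives
\[
F_t(y^t;\theta_t^*)-w_*^t=(F_t'+D_t^\circ)\,\dot y^t,\qquad|D_{t,i}^\circ|\le M\min\{2,|\dot y_i^t|\}.
\]
Round $D_t^\circ$ toward zero to a vector $D_t$ with entries in $\sqrt\alpha\,\mathbb Z$. By Chebyshev's inequality, $D_t$ has at most $M^2\alpha N$ nonzero entries. Also $\|(D_t^\circ-D_t)\dot y^t\|\le\alpha^{3/2}=N^{-1/14}$.

Every other Taylor remainder in \eqref{eq:orbit} is either an average of a term quadratic in $(\dot y_i^t,\dot\theta_t)$, or a vector of norm $O(\PP\alpha)$ times a scalar of size $O(\PP\alpha)$. These remainders are $O(\PP\alpha^2)$. So the differences solve \eqref{eq:lin} for $t\le t_0$, with a forcing of norm at most $\PP N^{-1/14}$. Set $D_t=0$ and $\varphi^t=0$ for later $t$. We obtain
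\[
\|\dot y^{t_0+1}\|+|\dot\theta_{t_0+1}|\le\PP N^{-1/14}\le\alpha,
\]
which completes the induction. By \eqref{eq:ref}, any pair of such orbits has defect at most $\PP\alpha\le N^{-1/22}$.
\end{proof}

\subsection{Transfer to Wigner matrices}
Here $A$ has its original, unconditioned law. The smoothing of a minimum used below is the standard one from \cite{Cha}.

\begin{prop}\label{prop:wig}
With overwhelming probability, every pair of $N^{-1/13}$-orbits of $A$ has defect at most $3N^{-1/22}$.
\end{prop}

\begin{proof}
Let $\mathcal B$ be the set of pairs of paths such that
\begin{itemize}
\item all coordinates at times $t\ge2$ lie in $N^{-1}\mathbb Z\cap[-N,N]$;
\item both paths satisfy the second inequality of \eqref{eq:orbit} with $\eta=2N^{-1/13}$;
\item the defect exceeds $2N^{-1/22}$.
\end{itemize}
This set is deterministic, and $|\mathcal B|\le e^{\PP N}$. Let $\psi(z)=z^2/(1+z^2)$. For $\omega\in\mathcal B$ and a symmetric matrix $B$, put
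\[
\mathcal H_B(\omega)=\sum_{\text{paths of }\omega}\ \sum_{t<T}\big\langle\psi(y^{t+1}-Bw^t+b_tw^{t-1})\big\rangle .
\]
Suppose $\|A\|\le\log N$ and the conclusion fails. Rounding the offending pair to the grid gives $\omega\in\mathcal B$ with $\mathcal H_A(\omega)\le\PP N^{-2/13}<\frac12N^{-3/20}$. So we may assume $\mathcal B\neq\emptyset$, and it suffices to show that $\min_{\mathcal B}\mathcal H_A\ge\frac12N^{-3/20}$ with overwhelming probability.

First consider $G$. Suppose $\|G\|\le3$ and $\mathcal H_G(\omega)<N^{-3/20}$ for some $\omega\in\mathcal B$. In both paths replace each $y^{t+1}$ by $Gw^t-b_tw^{t-1}$, computed from the original path. If $g$ is bounded by $\PP$ and $\PP$-Lipschitz, then $|g(z)-g(z')|^2\le\PP\,\psi(z-z')$. Hence the replacement changes $w^t$, $b_t$, $\av{H_t}$ and $\av{\bar h}$ by at most $\PP N^{-3/40}$. The result is a pair of $N^{-1/14}$-orbits of $G$ with defect above $N^{-1/22}$. By Proposition~\ref{prop:goe}, we conclude that $\min_{\mathcal B}\mathcal H_G\ge N^{-3/20}$ with overwhelming probability.

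Now let $\beta=N^{1/6}$ and
\[
\Psi(B)=-\frac1{\beta N}\log\sum_{\omega\in\mathcal B}e^{-\beta N\mathcal H_B(\omega)} .
\]
Then $|\Psi(B)-\min_{\mathcal B}\mathcal H_B|\le\PP N^{-1/6}$. The vectors $w^t$ do not depend on $B$ and have entries in $[-M,M]$. So for $k=1,2,3$, the $k$th derivative of $N\mathcal H_B(\omega)$ in the variable $\sqrt NB_{ij}$ is at most $\PP N^{-k/2}$ in absolute value. The first and third derivatives of $\Psi$ in this variable are therefore bounded by $\PP N^{-3/2}$ and $\PP\beta^2N^{-5/2}$.

Use (T5) for the off-diagonal entries, and the first derivative bound for the diagonal of $G$. This gives $|\E\Psi(A)-\E\Psi(G)|\le\PP N^{-1/6}$. By (T4), both $\Psi(A)$ and $\Psi(G)$ are within $N^{-1/3}$ of their means with overwhelming probability. Since $1/6>3/20$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:orbit}, with overwhelming probability $(\hat y,\hat\theta)$ is an $N^{-1/13}$-orbit of $A$. Pair it with the smoothed iteration. By Proposition~\ref{prop:wig}, this pair has defect at most $3N^{-1/22}$. The last bound of Proposition~\ref{prop:orbit} then gives
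\[
\max_{t\le T}|\av{h(x^t,v)}-\E h(\mu_tV+\tau_tZ,V)|\le4N^{-1/22}.
\]
Undoing the rounding costs at most $M/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sp}]
Use the same pair of orbits. The defect bound and Proposition~\ref{prop:orbit} give $\|\bar m^t-w^t\|\le4N^{-1/22}$, so $m^t-w^t$ is within that distance of $\zeta^t$. The defect bound also shows that $\|\zeta^t\|^2=\hat s_{t+1}$ is within $3N^{-1/22}$ of $s_{t+1}$. For $r<t$, Lemma~\ref{lem:conc} with $g_i=\zeta_i^rf_t$ gives $|\av{\zeta^t,\zeta^r}|\prec q^{-1/2}$. The total error, including the rounding, is at most $\PP N^{-1/22}\le N^{-1/25}$. The statement about averages follows because $s_{t+1}\le M^2$.
\end{proof}

\section{AMP with a Fixed Nonlinearity}\label{sec:fixed}

Beyond the AT line, AMP amplifies perturbations. We now show that the variance $s_t$ it generates is then large enough to keep the smoothed iteration stable. In this section, constants may depend on $f$, $\lambda$, $M$ and the limiting law.

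\begin{proof}[Proof of Corollary~\ref{cor}]
If $f$ is constant then $J_t=0$, so assume it is not. The maps $(\mu_t,\tau_t^2)\mapsto(\mu_{t+1},\tau_{t+1}^2)$ converge in $C^1$ on compact sets as $N\to\infty$. Choose a norm in which the limiting Jacobian at $(\mu,\tau^2)$ is a strict contraction. For large $N$, the orbit enters in boundedly many steps a neighborhood of $(\mu,\tau^2)$ that is mapped into itself by a uniform contraction.

Consequently the products of the upper $2\times2$ blocks of the $J_t$ decay geometrically. By triangularity,
\[
\Gamma_T\le C\max_{1\le r\le t\le T}\kappa_r\cdots\kappa_{t-1}.
\]
Also $\chi_t:=\E f'(\mu_tV+\tau_tZ)^2$ satisfies $|\chi_t-\chi_\infty|\le Ce^{-t/C}$, for a number $\chi_\infty$ that tends to $\chi$ as $N\to\infty$.

We use two Gaussian inequalities. The first is $\operatorname{Var}f(y+\sqrt sZ)\ge s\,(\E f'(y+\sqrt sZ))^2$, obtained by projecting onto $Z$. The second is the Poincar\'e inequality for $f'$. They give
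\begin{equation}\label{eq:CR}
s_{t+1}\ge\kappa_ts_t,\qquad\chi_t-M^2s_t\le\kappa_t\le\chi_t .
\end{equation}
If $\chi_\infty\le1$, the upper bound on $\kappa_t$ shows that its products are bounded.

Suppose $\chi_\infty>1$. Since $f$ is not constant, compactness shows that any positive lower bound on $s_t$ implies one on $s_{t+1}$, uniformly in $t$ and $N$. In particular $s_t$ is bounded below for bounded $t$, because $s_1=\|m^0\|^2$. If $t$ is large and $s_t$ is small, \eqref{eq:CR} gives $s_{t+1}\ge s_t(1-Ce^{-t/C}-M^2s_t)$. So in all cases
\[
\frac1{s_{t+1}}\le\max\Big\{C,\ \frac{1+Ce^{-t/C}}{s_t}+2M^2\Big\}.
\]
Hence $1/s_t\le Ct$. By \eqref{eq:CR}, $\kappa_r\cdots\kappa_{t-1}\le s_t/s_r\le CT$.

Thus $\Gamma_T\le CT$, and Assumption~\ref{ass} holds for $T=\lfloor N^{c/3}\rfloor$ and large $N$. Finally, if $\chi>1$, then \eqref{eq:CR} gives $s_{t+1}\ge s_t$ whenever $t$ is large and $s_t$ is small. So $s_t$ stays bounded below.
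\end{proof}

\subsection*{Example: The Sherrington--Kirkpatrick Model}
Let $f(x)=\tanh(\beta x+\mathsf h)$ with $\beta>0$ and $\mathsf h\ge0$, and take $\lambda=0$, $v=0$, $m^0=\mathbf 1$. Then \eqref{eq:amp} is the TAP iteration of \cite{Bol}, with an empirical Onsager coefficient. The variance map is $\Phi(a)=\E\tanh^2U$, where $U=\beta\sqrt aZ+\mathsf h$. As in the Lata{\l}a--Guerra uniqueness argument,
\[
a\Phi'(a)=\E\big[(U-\mathsf h)\tanh U\operatorname{sech}^2U\big]=\tfrac12\,\E\big[(Z^2-1)\tanh^2U\big].
\]
We have $\E[\tanh U\operatorname{sech}^2U]\ge0$, and $u\tanh u\operatorname{sech}^2u<\tanh^2u$ for $u\neq0$. Hence $-\frac12\le a\Phi'(a)/\Phi(a)<1$, so $\Phi$ strictly decreases distances in the variable $\log a$.

If $\mathsf h>0$ or $\beta>1$, then $\Phi$ has a positive fixed point, which is therefore linearly stable and attracts every $a>0$. If $\mathsf h=0$ and $\beta<1$, the same is true of the fixed point $0$, since $\Phi(a)\le\beta^2a$. Corollary~\ref{cor} applies in both cases. In the remaining case $(\beta,\mathsf h)=(1,0)$ we have $|\Phi'|\le1$ and $\kappa_t\le1$, so $\Gamma_T=O(T)$ directly.

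Thus, at every temperature and field and for every coupling law allowed by Definition~\ref{def:inst}, the TAP iteration and belief propagation follow state evolution for $\lfloor N^{c/3}\rfloor$ iterations.

\end{document}
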